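# A Golden Ratio Threshold for the Adaptive Inertial Proximal Gradient Method without Global Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when the adaptive inertial proximal gradient method of Kankam and Cholamjiak converges without a globally Lipschitz gradient. Fix the stepsize parameter $\delta\in(0,1)$ and a sequence of inertial parameters $\theta_n\ge0$. We consider solvable convex problems in Hilbert spaces whose smooth term has a gradient that is uniformly continuous on bounded sets. We prove that the method converges weakly on all these problems if and only if $\theta_n=0$ for all large $n$ and $\delta^2\le(\sqrt5-1)/2$. In every other case, the iterates are unbounded for some strongly convex $C^\infty$ function on a finite-dimensional space.

**MSC:** 65K05; 90C25; 90C30

**Keywords:** proximal gradient method; adaptive stepsize; inertial technique; sharp threshold; counterexample

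## 1. Introduction and Preliminaries

Many models in imaging and statistical learning lead to the problem

$$\min_{x\in H}F(x),\qquad F=f+g,\tag{1.1}$$

on a real Hilbert space $H$. We work under the following assumption.

**(A)** The function $f:H\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is uniformly continuous on bounded sets. The function $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The minimum $F_*$ of $F$ is attained.

Under (A), both $\nabla f$ and $f$ are bounded on bounded sets. In finite dimension, every differentiable convex $f$ meets the requirement on $\nabla f$.

The operator $\operatorname{prox}_{\alpha g}=(Id+\alpha\partial g)^{-1}$, $\alpha>0$, satisfies

$$x=\operatorname{prox}_{\alpha g}(z)\iff (z-x)/\alpha\in\partial g(x).\tag{1.2}$$

The forward-backward method for (1.1) is

$$x^{n+1}=\operatorname{prox}_{\alpha_ng}(x^n-\alpha_n\nabla f(x^n)).\tag{1.3}$$

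Its classical analysis needs a global Lipschitz constant for $\nabla f$. In 2016, Bello Cruz and Nghia [1] replaced this requirement by uniform continuity on bounded sets, using a linesearch to choose $\alpha_n$.

In 2020, Malitsky and Mishchenko [2] showed that no linesearch is needed when $g=0$ and $\nabla f$ is locally Lipschitz. They later derived the following family of methods [3, (14)].

**Algorithm 1.1.** Let $g=0$ and $\delta\in(0,1)$. Calculate $x^{n+1}$ by (1.3) and set

$$\alpha_{n+1}=\min\left\{\alpha_n\sqrt{2(1-\delta^2)+\frac{\alpha_n}{\alpha_{n-1}}},\ \frac{\delta\|x^{n+1}-x^n\|}{\|\nabla f(x^{n+1})-\nabla f(x^n)\|}\right\}.$$

The first entry is guaranteed to be at least $\alpha_n$ when $\delta\le1/\sqrt2$. For larger $\delta$, a sharp reduction of the stepsize forces a second reduction. Proximal methods of this type are studied in [3–5], and Oikonomidis et al. [6] treat locally Hölder gradients. Hoai and Thai [7] analyze a related rule for locally Lipschitz gradients, with constants below $1/\sqrt2$.

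In 2023, Kankam and Cholamjiak [8] combined inertia with a simpler nonincreasing stepsize, of a type used earlier for variational inequalities [9]. Their method, Algorithm 2.1 below, allows any $\delta\in(0,1)$ and is presented as requiring no Lipschitz condition. The iteration uses no Lipschitz constant, but their convergence theorem assumes that a global one exists.

We determine exactly when this assumption can be replaced by (A). The inertia must stop after finitely many steps, and $\delta$ must not exceed

$$\beta=\sqrt{\frac{\sqrt5-1}{2}}=0.78615\ldots,\qquad\text{where }\beta^2+\beta^4=1.\tag{1.4}$$

For the nonincreasing rule, this improves the constant $1/\sqrt2$ supplied by the argument of [3] to the best possible one. It also removes the need for local Lipschitz or Hölder continuity.

Our one-step estimates follow [3]. We combine them through a piecewise linear energy, and we show that bounded steps already imply convergence. The matching counterexample is an expanding orbit of a scaled orthogonal map. Symmetric trajectories were used before by Goujaud, Taylor and Dieuleveut [10] to construct cycles of the heavy-ball method.

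We shall use Opial's lemma [11]: if $\|x^n-x\|$ converges for every $x$ in a nonempty set $C\subset H$, and all weak sequential cluster points of $(x^n)$ lie in $C$, then $(x^n)$ converges weakly to a point of $C$.

Section 2 contains the theorem and its proof. Section 3 gives explicit parameters for a counterexample, and Section 4 concludes.

## 2. Main Results

The method of [8] is the following.

**Algorithm 2.1.** Fix $\delta\in(0,1)$, $\alpha_1>0$ and a sequence $\theta_n\ge0$. From $x^0=x^1\in H$, calculate

$$z^n=x^n+\theta_n(x^n-x^{n-1}),\qquad x^{n+1}=\operatorname{prox}_{\alpha_ng}(z^n-\alpha_n\nabla f(z^n)),$$

$$\alpha_{n+1}=\min\left\{\alpha_n,\frac{\delta}{L_n}\right\},\qquad L_n=\frac{\|\nabla f(x^{n+1})-\nabla f(z^n)\|}{\|x^{n+1}-z^n\|}.\tag{2.1}$$

Here $L_n=0$ if $x^{n+1}=z^n$, and $\delta/0=+\infty$.

**Theorem 2.2.** *For fixed $\delta$, $\alpha_1$ and $(\theta_n)$, the following are equivalent.*

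1. *For every problem satisfying (A) and every $x^1$, the sequence $(x^n)$ converges weakly to a minimizer of $F$.*
2. *For every $d$, every strongly convex $f\in C^\infty(\mathbb R^d)$, $g=0$ and every $x^1$, the sequence $(x^n)$ is bounded.*
3. *We have $\delta\le\beta$, and $\theta_n=0$ for all sufficiently large $n$.*

*Under (A) and (3), we also have $F(x^n)\to F_*$. If in addition $\nabla f$ is Lipschitz on bounded sets, then $F(x^n)-F_*=o(1/n)$.*

We begin with convergence. Assume (A), and suppose that $\theta_n=0$ for $n\ge n_0$, where $n_0\ge2$. By (1.2),

$$v_{n+1}:=\frac{z^n-x^{n+1}}{\alpha_n}+\nabla f(x^{n+1})-\nabla f(z^n)\in\partial F(x^{n+1})\qquad(n\ge1).$$

Until the end of Lemma 2.4, all indices are at least $n_0$, so $z^n=x^n$. Put

$$r_n=x^n-x^{n+1},\qquad \rho_n=\frac{\alpha_{n+1}}{\alpha_n}\in(0,1],\qquad \Delta_n=F(x^n)-F_*,$$

$$S_n=\alpha_n^2\|v_n\|^2,\qquad \Phi_n=\alpha_n\Delta_n,\qquad p_n=\alpha_n\langle v_{n+1},r_n\rangle.$$

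Monotonicity of $\partial g$ gives $\langle v_n-r_n/\alpha_n,r_n\rangle\ge0$. Together with monotonicity of $\nabla f$ and the Cauchy–Schwarz inequality, this yields

$$(1-\alpha_nL_n)\|r_n\|^2\le p_n\le\|r_n\|^2\le S_n.\tag{2.2}$$

The subgradient inequality at $x^{n+1}$ gives $\alpha_n\Delta_{n+1}\le\alpha_n\Delta_n-p_n$. Hence

$$0\le\Phi_{n+1}\le\rho_n(\Phi_n-p_n).\tag{2.3}$$

By (2.1), we have $\|\alpha_{n+1}v_{n+1}-\rho_nr_n\|\le\delta\|r_n\|$. Squaring gives

$$S_{n+1}\le\delta^2\|r_n\|^2+\rho_n^2(2p_n-\|r_n\|^2).\tag{2.4}$$

The same bound gives $\rho_np_n\ge(\rho_n-\delta)\|r_n\|^2$. By (2.3), it follows that

$$\Phi_{n+1}\le\rho_n\Phi_n+(\delta-\rho_n)\|r_n\|^2.\tag{2.5}$$

**Lemma 2.3.** *In this setting, if $\delta\le\beta$, then*

$$W_n=\max\left\{S_n,\ \frac{\Phi_n}{\beta},\ \frac{\min\{S_n,\Phi_n\}}{\beta^2}\right\}$$

*is nonincreasing. In particular, $\|r_n\|^2\le W_{n_0}$.*

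*Proof.* By (2.2) and (2.3),

$$\|r_n\|^2\le W_n,\qquad p_n\le\min\{S_n,\Phi_n\}\le\beta^2W_n.$$

From (2.5) we obtain

$$\Phi_{n+1}\le\big(\rho_n\beta+\max\{\beta-\rho_n,0\}\big)W_n\le\beta W_n.$$

If $2p_n\le\|r_n\|^2$, then (2.4) gives $S_{n+1}\le\beta^2W_n$, and so $W_{n+1}\le W_n$.

Otherwise, (2.4) and $p_n\le\|r_n\|^2$ give

$$S_{n+1}\le2p_n-(1-\delta^2)\|r_n\|^2\le(1+\delta^2)p_n\le(1+\beta^2)\beta^2W_n=W_n.$$

Moreover, $S_{n+1}+2\Phi_{n+1}\le2p_n+2(\Phi_n-p_n)\le2\beta W_n$. Since $\beta>2/3$, this implies

$$\min\{S_{n+1},\Phi_{n+1}\}\le\tfrac23\beta W_n\le\beta^2W_n.$$

Thus $W_{n+1}\le W_n$ in this case too. ∎

**Lemma 2.4.** *In the same setting, let $\delta\in(0,1)$ be arbitrary and suppose that $M=\sup_n\|r_n\|<\infty$. Then $\Delta_n\to0$ and $(x^n)$ converges weakly to a minimizer. If $\nabla f$ is Lipschitz on bounded sets, then $\Delta_n=o(1/n)$.*

*Proof.* Fix $\tau\in(\delta,1)$. Call $n$ *bad* if $\alpha_nL_n>\tau$, and *good* otherwise. Let $J$ consist of the bad indices and their immediate successors. At a bad index we have $\rho_n<\delta/\tau<1$. Since $(\alpha_n)$ is nonincreasing, it follows that

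$$\sum_{n\in J}\alpha_n<\infty.\tag{2.6}$$

Let $X_\nu$ be the sum of $\|r_n\|$ over the bad indices $n<\nu$. At good indices, (2.2) and (2.3) give $\Phi_{n+1}\le\Phi_n-(1-\tau)\|r_n\|^2$. At bad indices, (2.5) gives $\Phi_{n+1}\le\Phi_n+M\|r_n\|$. Therefore

$$(1-\tau)\sum_{n\le\nu,\ n\text{ good}}\|r_n\|^2\le\Phi_{n_0}+MX_\nu+M^2.\tag{2.7}$$

Fix a minimizer $x_*$ and put $D_n=\|x^n-x_*\|^2$. Then

$$D_{n+1}=D_n-\|r_n\|^2-2\langle r_n,x^{n+1}-x_*\rangle.\tag{2.8}$$

We estimate the last term in two ways. First, add the convexity inequalities

$$\begin{aligned}
g(x^{n+1})-g(x_*)&\le\langle r_n/\alpha_n-\nabla f(x^n),x^{n+1}-x_*\rangle,\\
f(x^{n+1})-f(x^n)&\le-\langle\nabla f(x^{n+1}),r_n\rangle,\\
f(x^n)-f(x_*)&\le\langle\nabla f(x^n),x^n-x_*\rangle.
\end{aligned}$$

The result is $\alpha_n\Delta_{n+1}\le\langle r_n,x^{n+1}-x_*\rangle+\alpha_nL_n\|r_n\|^2$. Hence

$$D_{n+1}+2\alpha_n\Delta_{n+1}\le D_n+\|r_n\|^2\qquad(n\text{ good}).\tag{2.9}$$

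For the second estimate, let $h(x)=f(x)-f(x_*)-\langle\nabla f(x_*),x-x_*\rangle\ge0$. Since $-\nabla f(x_*)\in\partial g(x_*)$, monotonicity of $\partial g$ gives

$$\langle r_n,x^{n+1}-x_*\rangle\ge\alpha_n\langle\nabla h(x^n),x^{n+1}-x_*\rangle.$$

Choose $\Lambda>M/(\delta(1-\tau))$, and let $C$ bound $h$ on the closed ball of radius $M+\Lambda$ about $x_*$. For $\|y\|\le\Lambda$, convexity and $h(x^n)\ge0$ give

$$C\ge h(x_*+r_n+y)\ge\langle\nabla h(x^n),\,y+x_*-x^{n+1}\rangle.$$

Maximizing over $y$ and using (2.8), we obtain, for every $n$,

$$D_{n+1}\le D_n-2\Lambda\alpha_n\|\nabla h(x^n)\|+2C\alpha_n.\tag{2.10}$$

At a bad index, $\alpha_{n+1}L_n=\delta$, and therefore

$$\delta\|r_n\|\le\alpha_n\|\nabla h(x^n)\|+\alpha_{n+1}\|\nabla h(x^{n+1})\|.$$

Thus $\delta X_\nu\le2\sum_{n\in J,\,n\le\nu}\alpha_n\|\nabla h(x^n)\|$. Now sum over $n\le\nu$, using (2.10) on $J$ and (2.9) outside $J$. By (2.7),

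$$\left(\Lambda\delta-\frac{M}{1-\tau}\right)X_\nu\le D_{n_0}+2C\sum_{n\in J}\alpha_n+\frac{\Phi_{n_0}+M^2}{1-\tau}.$$

The coefficient on the left is positive, so $(X_\nu)$ is bounded by (2.6). Together with (2.7), this gives $\sum_n\|r_n\|^2<\infty$. By (2.9) and (2.10), the positive parts of $D_{n+1}-D_n$ are summable. Hence $\|x^n-x_*\|$ converges for every minimizer $x_*$.

In particular, $(x^n)$ is bounded. Since $r_n\to0$, assumption (A) gives $\varepsilon_n:=\|\nabla f(x^{n+1})-\nabla f(x^n)\|\to0$. Also,

$$\Delta_{n+1}\le\langle v_{n+1},x^{n+1}-x_*\rangle\le\left(\frac{\|r_n\|}{\alpha_n}+\varepsilon_n\right)\|x^{n+1}-x_*\|.$$

If the stepsize is eventually constant, this proves $\Delta_n\to0$. Otherwise, $\alpha_nL_n>\delta$ for infinitely many $n$. At these indices $\|r_n\|/\alpha_n<\varepsilon_n/\delta$, so $\Delta_{n+1}\to0$ along them. At all other indices $p_n\ge0$, so $\Delta_{n+1}\le\Delta_n$. Again $\Delta_n\to0$.

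By weak lower semicontinuity, every weak cluster point is a minimizer. Opial's lemma now gives weak convergence.

Finally, suppose that $\nabla f$ is Lipschitz on bounded sets. Then $(L_n)$ is bounded, so $\inf_n\alpha_n>0$ and only finitely many indices are bad. Thus $(\Delta_n)$ is eventually nonincreasing, and it is summable by (2.9). It follows that $n\Delta_n\to0$. ∎

We turn to the counterexamples. In both, $g=0$. We may take $\alpha_1=1$, because dividing $f$ by a positive constant and multiplying $\alpha_1$ by that constant leaves the iterates unchanged. Write

$$Y_n=\{z^j,x^{j+1}:1\le j<n\},\qquad Y_1=\emptyset.$$

The quantities $x^n$, $z^n$ and $\alpha_n$ depend on $f$ only through the values of $\nabla f$ on $Y_n$.

The proof of Lemma 2.3 suggests alternating two kinds of step. A sharp stepsize reduction multiplies the step length by about $\delta$. The next step can keep the stepsize and multiply the length by up to $\sqrt{1+\delta^2}$. The product exceeds one exactly when $\delta>\beta$. The next lemma gives an infinite trajectory of this kind, with the separation needed to realize it by a convex function.

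**Lemma 2.5.** *Let $\beta<\delta<1$. There are a dimension $d$, a number $R>1$, an orthogonal map $Q$ of $\mathbb R^d$ and constants $m,C_0>0$ with the following property. For every sufficiently small $\rho>0$, there are $a_0,b_0\in\mathbb R^d$ of norm at most $C_0$ such that, with*

$$T=RQ,\quad a_k=T^ka_0,\quad b_k=T^kb_0,\quad u_k=a_k-b_k,\quad w_k=b_k-a_{k+1}\quad(k\in\mathbb Z),$$

$$p=\langle u_1,w_0\rangle,\qquad E=\{0\}\cup\{a_k:k\le0\}\cup\{b_k:k<0\},$$

*we have $p>0$ and*

$$\|w_0-\rho u_0\|=\delta\|u_0\|,\qquad\|u_1-w_0\|<\delta\|w_0\|,\tag{2.11}$$

$$\langle u_1,a_1-y\rangle\ge2m\quad(y\in E),\qquad\langle w_0,b_0-y\rangle\ge p+3m\quad(y\in E\cup\{a_1\}).\tag{2.12}$$

*Proof.* Put $t_0=\sqrt{\delta^{-2}-1}$ and $\gamma=\delta^{-2}-\delta^2=t_0^2(1+\delta^2)$. The condition $\delta>\beta$ says that $\gamma<1$. Hence $t_0<1$ and $\gamma^2<\gamma<2t_0^2$.

On the unit circle, the function $(c,s)\mapsto c(t_0+s)$ vanishes at $(0,1)$. At $c=s=1/\sqrt2$ its value is $(1+\sqrt2t_0)/2>(1+\gamma)/2$. By continuity, we can choose $c,s>0$ with

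$$c^2+s^2=1,\qquad\frac{1+\gamma}{2}<c(t_0+s)<1.\tag{2.13}$$

Let $K\ge4$ and $d=K+1$. Take an orthonormal basis $e_1,\dots,e_K,\bar e$ of $\mathbb R^d$, and extend the indices to $\mathbb Z$ by $e_{l+K}=e_l$. Define $Qe_l=e_{l+1}$ and $Q\bar e=\bar e$. For $R>1$ and $\epsilon,t>0$, set

$$a_k=t\sum_{l=-\infty}^{k-1}R^le_l+\epsilon R^k\bar e,\qquad b_k=t\sum_{l=-\infty}^{k}R^le_l+R^k(-ce_{k+1}+se_{k+2}).\tag{2.14}$$

Then $Ta_k=a_{k+1}$ and $Tb_k=b_{k+1}$. Moreover,

$$\begin{aligned}
u_0&=-te_0+ce_1-se_2+\epsilon\bar e,\\
w_0&=-ce_1+se_2-\epsilon R\bar e,\\
u_1&=R(-te_1+ce_2-se_3+\epsilon\bar e).
\end{aligned}$$

In particular, $p=Rc(t+s)-\epsilon^2R^2$. The equality in (2.11) is equivalent to

$$(\delta^2-\rho^2)(1+t^2+\epsilon^2)=1+\epsilon^2R^2+2\rho(1+\epsilon^2R).\tag{2.15}$$

We use (2.15) to define $t>0$ as a continuous function of $(R,\epsilon,\rho)$ near $(1,0,0)$. At that point, the formulas above give $t=t_0$, $p=c(t_0+s)$, $\|w_0\|=1$ and

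$$\|u_1-w_0\|^2=\delta^{-2}+1-2c(t_0+s)<\delta^{-2}-\gamma=\delta^2.$$

These quantities do not depend on $K$. We may therefore fix $R>1$, $\epsilon>0$ and $\bar p<1$ so that (2.11), $t\le1$ and $0<p\le\bar p$ hold for all small $\rho$ and all $K\ge4$. The norms of $a_0$ and $b_0$ are then at most $C_0=1+\epsilon+R/(R-1)$.

It remains to choose $K$. The vectors $u_1$ and $w_0$ involve only the coordinates $e_1,e_2,e_3,\bar e$. In (2.14), the term with index $l$ has norm at most $R^l$. A term with $l\le0$ contributes to $e_1,e_2,e_3$ only if $l\le3-K$. For each point, all such terms together have norm at most

$$\varkappa=\frac{R^{4-K}}{R-1}.$$

Among the points of $E\cup\{a_1,b_0\}$, terms with $l\ge1$ occur in only two. The point $b_0$ contains $-ce_1+se_2$. The point $b_{-1}$ contains $sR^{-1}e_1$, which has negative inner product with both $u_1$ and $w_0$.

The $\bar e$-coordinate lies in $[0,\epsilon]$ on $E$, equals $\epsilon R$ at $a_1$, and vanishes at $b_0$. Consequently,

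$$\begin{aligned}
\langle u_1,a_1-y\rangle&\ge\epsilon^2R(R-1)-2\varkappa\|u_1\|&&(y\in E),\\
\langle w_0,b_0-y\rangle&\ge1-2\varkappa\|w_0\|&&(y\in E\cup\{a_1\}).
\end{aligned}\tag{2.16}$$

Choose $m>0$ with $2m<\epsilon^2R(R-1)$ and $3m<1-\bar p$. Since $\varkappa\to0$ as $K\to\infty$, one value of $K$ gives (2.12) for all small $\rho$. ∎

**Theorem 2.6.** *Let $\beta<\delta<1$, and let $\theta_n=0$ for all large $n$. There are a dimension $d$ depending only on $\delta$, a strongly convex $f\in C^\infty(\mathbb R^d)$ and a starting point for which Algorithm 2.1 with $g=0$ gives $\|x^n\|\to\infty$ at a geometric rate.*

*Proof.* We use Lemma 2.5. The constants $\mu,\omega,C,C'$ below are independent of the small parameter $\rho$.

*Step 1: a convex function with the required gradients.* For $\mu\ge0$, define

$$\begin{aligned}
A(x)&=m+\langle u_1,x-a_1\rangle+\mu\|x-a_1\|^2,\\
B(x)&=2m+p+\langle w_0,x-b_0\rangle+\mu\|x-b_0\|^2,
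\end{aligned}$$

and let $\psi=\max\{A,B\}$. When $\mu=0$, (2.12) gives $A,B\le-m$ on $E$, and

$$A(a_1)=m,\quad B(a_1)\le-m,\qquad A(b_0)=m+p,\quad B(b_0)=2m+p.$$

All the points and slopes are bounded uniformly in $\rho$. We can thus fix $\mu,\omega>0$ such that:

- $\psi<0$ within distance $\omega$ of $E$;
- $\psi=A\ge m/2$ within distance $\omega$ of $a_1$;
- $\psi=B\ge m/2$ within distance $\omega$ of $b_0$.

Let $U$ be the union of the open balls of radius $\omega$ about $a_1$ and $b_0$. Put

$$\psi_k(x)=\rho^{-k}R^{2k}\psi(T^{-k}x),\qquad\Psi=\sup_{k\ge0}\psi_k.$$

Since $0\in E$, we have $\psi_k(x)<0$ whenever $\|x\|<\omega R^k$. Thus $\Psi$ is finite everywhere. It is strongly convex, because each $\psi_k-\mu\|\cdot\|^2$ is convex.

Let $x\in T^kU$ with $k\ge0$. Then $\psi_k(x)\ge\rho^{-k}R^{2k}m/2$. For $j>k$, the point $T^{-j}x$ is within distance $\omega$ of $E$, so $\psi_j(x)<0$. For $0\le j<k$, the bound $\psi(y)\le C(1+\|y\|^2)$ gives

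$$\psi_j(x)\le C\rho^{-j}(R^{2j}+\|x\|^2)\le C'\rho^{1-k}R^{2k}.$$

Fix $\rho\le1/4$ so small that $C'\rho<m/2$. Then $\Psi=\psi_k$ on $T^kU$. Since $\nabla\psi_k(x)=\rho^{-k}T^k\nabla\psi(T^{-k}x)$ there, we obtain

$$\nabla\Psi(b_k)=\rho^{-k}w_k,\qquad\nabla\Psi(a_{k+1})=\rho^{-k}u_{k+1}\qquad(k\ge0).\tag{2.17}$$

*Step 2: the initial inertial steps.* Let $N$ be the largest index $n\ge2$ with $\theta_n>0$. If there is none, let $N=1$. For $\zeta>0$ and $0\le\lambda\le\delta/2$, consider

$$q(x)=\lambda\|x-a_1\|^2-\zeta\langle u_1,x-a_1\rangle.$$

Run the algorithm on $q$, starting on the line $\{a_1+\zeta yu_1:y\in\mathbb R\}$. Since $L_n\le2\lambda\le\delta$, the stepsize remains $1$. A gradient step acts as $y\mapsto(1-2\lambda)y+1$, independently of $\zeta$.

For $\lambda=0$, the $y$-coordinate of $z^N$ is strictly larger than that of every point of $Y_N$. A translation of the starting point makes it zero. In general, these coordinates are affine in the starting coordinate, with coefficients continuous in $\lambda$. Hence, for every small $\lambda>0$, there is a starting coordinate for which $z^N=a_1$ and all points of $Y_N$ have $y<0$.

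Define

$$f_0=\max\{q,\ \Psi-m+\zeta^2\}.$$

On $T^kU$ with $k\ge1$, we have $\Psi-m\ge mR^{2k}$, whereas $q\le C''(\lambda+\zeta)R^{2k}$ for a constant $C''$. Fix $\lambda>0$ small enough, and then take $\zeta$ small. The second entry of the maximum is then the larger one on all these sets. It is also larger at $a_1$, where it equals $\zeta^2$ and $q=0$. At each point of $Y_N$, for small $\zeta$,

$$\Psi-m+\zeta^2=\zeta y\|u_1\|^2+O(\zeta^2)<0<q.$$

Thus $f_0$ agrees with a quadratic polynomial on a ball about each point of $Y_N\cup\{a_k,b_k:k\ge1\}$, and these balls can be given a common radius. Convolve $f_0$ with an even, nonnegative $C^\infty$ kernel of integral one, supported in a smaller ball. The resulting function $f$ is $C^\infty$ and strongly convex. It has the same gradient as $f_0$ at all these points.

*Step 3: the trajectory.* The run on $f$ reaches $z^N=a_1$ with $\alpha_N=1$, and no inertia occurs afterwards.

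Suppose a gradient step starts at $a_k$, $k\ge1$, with stepsize $\rho^{k-1}$. By (2.17), it ends at $a_k-u_k=b_k$. By (2.11), its quotient in (2.1) is

$$\frac{\rho^{-k}\|w_k-\rho u_k\|}{\|u_k\|}=\delta\rho^{-k}.$$

The new stepsize is therefore $\rho^k$. The next step ends at $b_k-w_k=a_{k+1}$, with quotient

$$\frac{\rho^{-k}\|u_{k+1}-w_k\|}{\|w_k\|}<\delta\rho^{-k}.$$

So the stepsize stays equal to $\rho^k$. By induction,

$$x^{N+2k-1}=T^kb_0,\qquad x^{N+2k}=T^ka_1\qquad(k\ge1).$$

Both $b_0$ and $a_1$ are nonzero, by (2.12) with $y=0$. Since $T$ multiplies norms by $R>1$, the proof is complete. ∎

The second counterexample uses the fact that (2.1) never tests the segment from $x^n$ to $z^n$.

**Theorem 2.7.** *Let $\delta\in(0,1)$, and let $\theta_n>0$ for infinitely many $n$. There are a strongly convex $f\in C^\infty(\mathbb R^2)$ and a starting point for which Algorithm 2.1 with $g=0$ generates an unbounded sequence.*

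*Proof.* Call a convex function $\chi\in C^\infty(\mathbb R)$ a *ramp* if it vanishes on $(-\infty,t_1]$ and has derivative $1$ on $[t_2,\infty)$. Ramps exist for all $t_1<t_2$.

Put $\mu=\delta/2$ and $x^1=(2,0)$. We construct functions $f_k$, each the sum of $\frac\mu2\|x\|^2$ and finitely many positive multiples of ramps of linear forms. We also construct increasing indices $n_k$ and unit vectors $e_k$ such that the run on $f_k$ satisfies

$$\langle z^{n_k},e_k\rangle>k,\qquad\langle z^{n_k},e_k\rangle>\langle y,e_k\rangle\quad(y\in Y_{n_k}).\tag{2.18}$$

Start with $f_1=\frac\mu2\|x\|^2$, $n_1=1$ and $e_1=(1,0)$.

Given $f_k$, write $n=n_k$. Let $n'$ be the least index at least $n+2$ with $\theta_{n'}>0$. Use orthonormal coordinates $(\xi,\eta)$ with $\xi=\langle x,e_k\rangle$.

By (2.18), there is a ramp $\chi_1(\xi)$ that vanishes on $Y_n$ and on the disk $\|x\|\le k$, and has derivative $1$ at $z^n$. Choose a ramp $\chi_2(-\xi-\eta)$ that vanishes on this disk and on $Y_n\cup\{z^n\}$. For $G>0$, set

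$$f_{k+1}=f_k+G^2\chi_1(\xi)+G\chi_2(-\xi-\eta).$$

The gradient on $Y_n$ is unchanged, and so is the run up to $z^n$ and $\alpha_n$. We describe the next steps as $G\to\infty$.

First, $x^{n+1}=(-\alpha_nG^2,0)+O(1)$. On the region $\Omega$ where $\chi_1=0$ and $\chi_2'=1$, we have, uniformly,

$$\nabla f_{k+1}(x)=\mu x-G(1,1)+O(1).\tag{2.19}$$

For any fixed $c>0$, points with $\xi\le-cG^2$ and $\eta=O(G)$ lie in $\Omega$ when $G$ is large. It follows that $L_n\to\mu+1/\alpha_n$, and hence

$$\alpha_{n+1}\to\alpha:=\frac{\delta\alpha_n}{1+\mu\alpha_n}\in(0,1).$$

Also, $z^{n+1}=(-bG^2,0)+O(1)$ with $b=(1+\theta_{n+1})\alpha_n>0$.

Put $\vartheta=1-\mu\alpha\in(0,1)$. There is no inertia at the indices strictly between $n+1$ and $n'$. For $1\le j\le n'-n-1$, induction using (2.19) gives

$$x^{n+1+j}=\left(-b\vartheta^jG^2+o(G^2),\ \frac{1-\vartheta^j}{\mu}G+o(G)\right).$$

Indeed, each of these gradient steps has both endpoints in $\Omega$ and length of order $G^2$. Its quotient therefore tends to $\mu<\delta\le\delta/\alpha_{n+1}$, so the stepsize remains $\alpha_{n+1}$.

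Fix $G$ large. Then the $\eta$-coordinate of $x^{n'}$ exceeds $k+1$ and the $\eta$-coordinates of all earlier points. Since $\theta_{n'}>0$, that of $z^{n'}$ is larger still. Thus (2.18) holds with $n_{k+1}=n'$ and $e_{k+1}$ in the $\eta$-direction. Moreover, $\|x^{n_{k+1}}\|>k+1$.

On every bounded set the sequence $(f_k)$ is eventually constant. Its limit $f$ is therefore $C^\infty$ and strongly convex. Since $\nabla f=\nabla f_k$ on $Y_{n_k}$, the run on $f$ satisfies $\|x^{n_k}\|>k$ for every $k$. ∎

*Proof of Theorem 2.2.* Lemmas 2.3 and 2.4 show that (3) implies (1) and the assertions about $F(x^n)$. The problems in (2) satisfy (A), so (1) implies (2). If (3) fails, then Theorem 2.6 or Theorem 2.7 shows that (2) fails. ∎

**Remark 2.8.** Theorem 2.6 has no counterpart on the real line. If $H=\mathbb R$ and the inertia has stopped, then $\alpha_{n+1}v_{n+1}=(\rho_n-\alpha_{n+1}L_n)r_n$. By (2.2), this gives $|r_{n+1}|\le|r_n|$. Under (A), Lemma 2.4 then yields convergence for every $\delta\in(0,1)$.

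**Remark 2.9.** For globally Lipschitz gradients and summable $(\theta_n)$, Theorem 2.2(1) of [8] asserts that

$$\|x^{n+1}-x_*\|\le\max\{\|x^1-x_*\|,\|x^2-x_*\|\}\prod_{j=1}^n(1+2\theta_j).$$

This estimate fails for every $\delta$ when infinitely many $\theta_n$ are positive. The functions $f_k$, $k\ge2$, in the proof of Theorem 2.7 have globally Lipschitz gradients. They share the minimizer $0$ and the points $x^1,x^2$, but $\|x^{n_k}\|>k$.

The argument in [8] uses $2\delta\alpha_n\le\alpha_{n+1}$ at every index, which (2.1) does not guarantee. Our examples do not contradict the weak convergence asserted there for a fixed function with a globally Lipschitz gradient.

## 3. Numerical Example

We give explicit parameters for $\delta=0.8$, which is less than two percent above the threshold. The values are evaluations of the formulas in Lemma 2.5, not the output of a simulation.

Here $t_0=3/4$ and $\gamma=0.9225$. The choice $(c,s)=(24/25,7/25)$ satisfies (2.13), because

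$$0.96125<c(t_0+s)=0.9888<1.$$

Take $R=1.01$ and $\epsilon=0.1$. Table 1 lists the quantities at $\rho=0$, with $t$ given by (2.15). The strict inequalities persist for all small $\rho>0$.

**Table 1.** The conditions of Lemma 2.5 for $\delta=0.8$.

| Quantity | Rounded value | Requirement |
|---|---|---|
| $t$ | $0.7539$ | less than $1$ |
| $p$ | $0.9923$ | between $0$ and $1$ |
| $\lVert u_1-w_0\rVert/\lVert w_0\rVert$ | $0.7933$ | less than $0.8$ |
| $\epsilon^2R(R-1)$ | $1.01\times10^{-4}$ | positive |

For $K=2000$, both error terms in (2.16) are below $10^{-6}$, so (2.12) holds with $m=5\times10^{-5}$. Theorem 2.6 then gives a strongly convex $C^\infty$ function on $\mathbb R^{2001}$ on which, without inertia, the norm of the iterate grows by one percent every two steps. We have not tried to minimize the dimension. With $\delta=0.78$, the same method converges on every problem satisfying (A).

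The image restoration experiments of [8] use $\delta=0.4$ and infinitely many positive inertial parameters. Their smooth term is quadratic, so its gradient is globally Lipschitz. By Theorem 2.7, the same parameters fail on some smooth strongly convex function of two variables.

## 4. Conclusion

For $\delta\in(0,1)$ and prescribed nonnegative inertia, we characterized the parameters for which Algorithm 2.1 converges on all problems satisfying (A). The inertia must eventually vanish, and $\delta^2+\delta^4$ must be at most one. Strong convexity and infinite differentiability do not relax either condition.

The threshold is sharp when all dimensions are allowed, and the dimension of our counterexample depends on $\delta$. Without inertia, every $\delta<1$ works on the line. We have not determined the threshold in a fixed dimension $d\ge2$.
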